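# A Fibonacci Barrier for Parameter Updating in the Primal Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

Levy's primal augmented Lagrangian method takes one Newton-type step per iteration and leaves the updating of its parameters open. We determine the best worst-case rate for a large class of deterministic updating rules. These rules may use all past iterates, all past constraint values, the objective and its first two derivatives at the iterates, and a bounded number of Lagrangian gradients per step. They have no other access to constraint derivatives. Let $F_k$ be the Fibonacci numbers. For every such rule and every small $\epsilon$, there is a well-conditioned problem with initial error at most $\epsilon$ on which the method breaks down or has error at least $(c\epsilon)^{F_{N+2}}$ after $N$ steps. A number of constraints linear in $N$ suffices. Conversely, the classical multiplier update achieves error $(C\epsilon)^{F_{N+2}}$ when it is combined with a Gauss–Newton model of the penalty term and suitable penalty parameters. This local result needs Lipschitz Hessians and second-order sufficiency, but no constraint qualification. The optimal order per step in this worst-case sense is therefore the golden ratio.

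*Key words:* augmented Lagrangian methods; multiplier updates; order of convergence; lower bounds

*MSC subject classification:* Primary: 90C30; secondary: 65K05, 90C60

## 1. Introduction

We study the equality constrained problem

$$\min f_0(x)\quad\text{over } x\in\mathbb R^n \text{ with } g(x):=(f_1(x),\dots,f_m(x))=0,$$

whose Lagrangian is $\ell(x,\lambda):=f_0(x)+\langle\lambda,g(x)\rangle$. For $\mu=(\lambda,\eta)$, put $p_\mu:=\langle\lambda,g\rangle+\eta\|g\|^2$. The primal augmented Lagrangian method of Levy [10, §§3.5 and 4] takes $x_{k+1}=x_k+d$, where

$$\big(h_k+\nabla^2p_{\mu_k}(x_k)\big)d=-\nabla f_0(x_k)-\nabla p_{\mu_k}(x_k).\tag{1}$$

The parameters $(\lambda_k,\eta_k,h_k)$ are free. Levy points out that the update of Hestenes [8] and Powell [14],

$$\lambda_{k+1}=\lambda_k+2\eta_k\,g(x_{k+1}),\tag{2}$$

can then be made after every step, made occasionally, or replaced altogether. His Corollary 4.1 bounds the primal error in terms of the parameter errors, assuming among other things that $\eta_k$ is bounded and that $\lambda_k$ converges to a Lagrange multiplier.

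We ask how much speed this freedom can provide. To allow many choices of $h_k$ at once, we write the step as the system

$$\begin{aligned}\Big(S_k+\sum_{i=1}^m (w_k)_i\nabla^2f_i(x_k)\Big)d+\nabla g(x_k)^Ty&=-\nabla f_0(x_k),\\ g(x_k)+\nabla g(x_k)d&=\sigma_k(y-\lambda_k)\end{aligned}\tag{3}$$

in the unknowns $(d,y)$. When $\sigma_k=1/(2\eta_k)$, eliminating $y$ gives (1) with

$$h_k=S_k+\sum_i\big(w_k-\lambda_k-2\eta_kg(x_k)\big)_i\nabla^2f_i(x_k).$$

The choice $\sigma_k=0$, $S_k=\nabla^2f_0(x_k)$ gives the primal sequential quadratic programming (SQP) step of [10, §3.4].

**Residual rules.** A *residual rule with $r$ probes* is a deterministic procedure, with unlimited memory and computing power, that acts as follows at each time $k$.

- It is told $x_k$, the residual $g(x_k)$, and $f_0(x_k)$, $\nabla f_0(x_k)$, $\nabla^2f_0(x_k)$.
- It names up to $r$ probe vectors $\xi\in\mathbb R^m$, one after another. For each it is told $\nabla g(x_j)^T\xi$ for all $j\le k$.
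- It names $\lambda_k,w_k\in\mathbb R^m$ and chooses $\sigma_k\ge0$ and a symmetric matrix $S_k$.

The next iterate is $x_k+d$ from (3). The rule *breaks down* if (3) is singular.

This class includes (2) with any step lengths and any frequency, as well as momentum and secant updates built from residuals. It includes penalty adjustments based on Lagrangian gradients, and exact, Gauss–Newton, and quasi-Newton matrices. It excludes least-squares multipliers, additional evaluations of $g$, and use of the vector $y$ in (3).

Let $F_1=F_2=1$, $F_{k+2}=F_{k+1}+F_k$, and $\varphi=(1+\sqrt5)/2$. In §2 we give a residual rule that reduces a small initial error $\epsilon$ to $(C\epsilon)^{F_{N+2}}$ in $N$ steps, under second-order sufficiency with Lipschitz Hessians. In §3 we prove that no residual rule can guarantee an error below $(c\epsilon)^{F_{N+2}}$ when $m\ge(r+3)N+4$. We combine the two bounds in §4.

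Rates for (2) with accurate inner minimization are classical; see Bertsekas [2]. Methods with a fixed number of Newton steps per update were studied by Tapia [15] and Byrd [4], whose quadratic convergence results use multiplier formulas involving the Jacobian. Gould [6] and Dussault [5] obtained two-step superlinear convergence with increasing penalties, and Griva and Polyak [7] obtained order $3/2$ for a primal-dual method. Liu et al. [11] combine a linearized penalty model with (2) at a fixed penalty, and identify the quadratic error that (2) then introduces into the multiplier.

The closest method to ours is stabilized SQP, which has the same primal step but sets $\lambda_{k+1}=y$. It converges quadratically (Wright [16], Polyak [13], Izmailov and Solodov [9]). Our results measure exactly what is lost without that vector. We know of no earlier proof of order $\varphi$ for (2), or of a matching lower bound.

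Two devices in §3 are borrowed: rotating unexplored directions (Nemirovsky and Yudin [12]), and altering a function without changing the data already sampled (as in Brent et al. [3]). Arjevani et al. [1] proved lower bounds with a $\log\log$ dependence on the accuracy for general second-order methods. Such bounds do not distinguish order $\varphi$ from order $2$.

## 2. A rule with Fibonacci rate

In this section we assume the following.

- The functions $f_0,\dots,f_m$ have Lipschitz Hessians near a feasible point $\bar x$.
- The affine set $\Lambda:=\{\lambda:\nabla_x\ell(\bar x,\lambda)=0\}$ contains a vector $\bar\lambda$ for which $\nabla^2_{xx}\ell(\bar x,\bar\lambda)$ is positive definite on $\ker\nabla g(\bar x)$.

We take $S_k=\nabla^2f_0(x_k)$ and $w_k=\lambda_k$. With

$$A:=\nabla^2_{xx}\ell(x,\lambda)+\sigma^{-1}\nabla g(x)^T\nabla g(x),$$

one step followed by (2) is

$$x'=x-A^{-1}\big(\nabla_x\ell(x,\lambda)+\sigma^{-1}\nabla g(x)^Tg(x)\big),\qquad \lambda'=\lambda+\sigma^{-1}g(x').\tag{4}$$

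The second-order condition makes $A$ positive definite at $(\bar x,\bar\lambda)$ for small $\sigma$. By continuity in $(x,\lambda)$ and monotonicity in $\sigma$, there are $\alpha,\delta\in(0,1]$ such that $A\succeq\alpha I$ whenever $\|x-\bar x\|$, $\|\lambda-\bar\lambda\|$, and $\sigma$ are at most $\delta$. We also take $\delta$ small enough for the smoothness assumption to hold on this ball.

### 2.1. Estimate for one step

Write $\bar J:=\nabla g(\bar x)$, and let $\bar J^\dagger$ be its pseudoinverse.

**Lemma 2.1.** *There is $C_0\ge1$ with the following property. Suppose $\|x-\bar x\|\le\sigma\le\delta$ and $\|\lambda-\bar\lambda\|\le\delta$, with $\sigma>0$. Let $\hat\lambda$ be the projection of $\lambda$ on $\Lambda$. Then*

$$\|x'-\bar x\|\le C_0\sigma\big(\|\lambda-\hat\lambda\|+\sigma\big),\qquad\|\lambda'-\hat\lambda\|\le C_0\sigma.$$

*The constant depends only on $\alpha$ and on upper bounds for $\|\bar\lambda\|$, $\|\bar J\|$, $\|\bar J^\dagger\|$, and the second derivatives of $f_0$ and $g$ and their Lipschitz constants.*

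**Proof.** Put $e=x-\bar x$, $e'=x'-\bar x$, and $b=\nabla g(x)e-g(x)=O(\sigma^2)$. Taylor expansion gives $\nabla g(x)=\bar J+O(\sigma)$ and

$$\nabla_x\ell(x,\lambda)-\nabla^2_{xx}\ell(x,\lambda)e=\bar J^T(\lambda-\hat\lambda)+O(\sigma^2).$$

Hence

$$Ae'=\bar J^T\big(\sigma^{-1}b-(\lambda-\hat\lambda)\big)+O(\sigma^2),\qquad A=\sigma^{-1}\bar J^T\bar J+O(1).\tag{5}$$

Let $\xi=\bar J^\dagger(b-\sigma(\lambda-\hat\lambda))$. Since $\bar J^T\bar J\bar J^\dagger=\bar J^T$, (5) gives $A(e'-\xi)=O(\sigma^2+\|\xi\|)$. The first estimate now follows from $A\succeq\alpha I$. In particular, $e'=O(\sigma)$.

The vector $\lambda-\hat\lambda$ is orthogonal to $\ker\bar J^T$, so $\omega:=\lambda-\hat\lambda+\sigma^{-1}\bar Je'$ lies in the range of $\bar J$. By (5), $\bar J^T\omega=O(\sigma)$, and therefore $\omega=O(\sigma)$. Finally,

$$\lambda'-\hat\lambda=\omega+O(\|e'\|^2/\sigma)=O(\sigma).\qquad\square$$

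### 2.2. Convergence rate

**Theorem 2.1 (Fibonacci Rate for the Classical Update).** *Under the assumptions of this section, let $C\ge2C_0^2$ and $0<\epsilon\le\min\{1/(2C),\delta/(7C_0)\}$. Define*

$$\sigma_{-1}=\sigma_0=\epsilon,\qquad\sigma_{k+1}=C\sigma_k\sigma_{k-1}.$$

*If $\|x_0-\bar x\|\le\epsilon$ and $\|\lambda_0-\bar\lambda\|\le\epsilon$, then iteration (4) is well defined, $\lambda_k$ converges to a point of $\Lambda$, and*

$$\|x_k-\bar x\|\le\sigma_k=C^{-1}(C\epsilon)^{F_{k+2}},\qquad \operatorname{dist}(\lambda_k,\Lambda)\le C_0\sigma_{k-1}.\tag{6}$$

**Proof.** The formula for $\sigma_k$ follows from its recursion. We have $\sigma_{k+1}\le\sigma_k/2$ for $k\ge0$, so $\sum_{k\ge0}\sigma_{k-1}\le3\epsilon$.

We prove (6) and $\|\lambda_k-\bar\lambda\|\le\delta$ by induction. Both hold for $k=0$. If they hold through $k$, Lemma 2.1 gives

$$\|x_{k+1}-\bar x\|\le2C_0^2\sigma_k\sigma_{k-1}\le\sigma_{k+1},\qquad\operatorname{dist}(\lambda_{k+1},\Lambda)\le C_0\sigma_k,$$

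and also $\|\lambda_{k+1}-\lambda_k\|\le2C_0\sigma_{k-1}$. Summing these increments gives $\|\lambda_{k+1}-\bar\lambda\|\le(1+6C_0)\epsilon\le\delta$. This completes the induction and shows that $\{\lambda_k\}$ is Cauchy. $\square$

**Remark.** Each penalty parameter is a fixed multiple of the product of the previous two. The convergence has R-order at least $\varphi$.

### 2.3. Example: A parabola

For the step in (4), a single planar problem already prevents improvement by tuning the penalties or by damping or skipping updates. Consider

$$\min\ \tfrac12(s-v)^2+\tfrac12v^2\quad\text{over } x=(s,v)\in\mathbb R^2\text{ with } g(x):=v+\tfrac12s^2=0.$$

Here $\bar x=0$ and $\bar\lambda=0$.

**Proposition 2.1.** *Let $x_0=(-t_0,v_0)$ with $0<t_0\le\lambda_0$. Take the primal steps in (4) with any $\sigma_k\in(0,1]$, and set $\lambda_{k+1}=\lambda_k+\tau_k\sigma_k^{-1}g(x_{k+1})$ with any $\tau_k\in[0,1]$. If $|\lambda_k|\le1/300$ for all $k$, then $\|x_k-\bar x\|\ge(t_0/80)^{F_{k+2}}$ for all $k$.*

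**Proof.** Write $t=-s$ and use primes for the next iterate. Suppose $0<t\le\frac32\lambda$, and put $d=t-t'$. Solving (3) gives

$$t'=\frac{2\lambda(t+\sigma)-(1-2t)t^2}{(1+2\sigma)(1+2\lambda)+(1-2t)^2},\qquad y=\frac{t'-2\lambda d}{1-2t}.$$

The numerator of $t'$ lies between $\frac12\lambda(t+\sigma)$ and $2\lambda(t+\sigma)$. Its denominator lies between $1+2\sigma$ and $5$. Thus

$$\lambda(t+\sigma)/10\le t'\le\lambda.$$

The undamped update $\tilde\lambda:=\lambda+g(x')/\sigma=y+d^2/(2\sigma)$ therefore satisfies

$$\tilde\lambda\ge t'-3\lambda|d|+\frac{d^2}{2\sigma}\ge t'-9\sigma\lambda^2+\frac{d^2}{4\sigma}\ge\frac23t'+\frac{d^2}{4\sigma}.$$

Since $\lambda'\ge\min\{\lambda,\tilde\lambda\}$, the condition $0<t'\le\frac32\lambda'$ persists. Moreover,

$$t'\tilde\lambda\ge\frac{\lambda}{40}(t'^2+d^2)\ge\frac{\lambda t^2}{80},\qquad t'\lambda\ge\frac{\lambda t^2}{15}.$$

So $P_k:=t_k\lambda_k$ satisfies $t_{k+1}\ge P_k/10$ and $P_{k+1}\ge P_kt_k/80$. Induction gives $t_k\ge80(t_0/80)^{F_{k+2}}$ and $P_k\ge800(t_0/80)^{F_{k+3}}$. $\square$

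This argument depends on signs, which a more general update could destroy. The next section uses a different method.

## 3. A lower bound for all residual rules

### 3.1. Test problems

For a smooth scalar or vector function $\psi$, put

$$\|\psi\|_3:=\sum_{j=0}^3\frac1{j!}\sup_x\|\nabla^j\psi(x)\|,$$

using Euclidean operator norms. By the Leibniz rule this norm is submultiplicative. We will use that $\|\sin\langle e,\cdot\rangle\|_3\le8/3$ for unit vectors $e$, and that $\sin t\ge0.99t$ on $[0,1/5]$.

A *test problem* has variables $x=(s,v)\in\mathbb R^m\times\mathbb R^m$ and data

$$f_0(x)=\tfrac12\|x\|^2+q_0(x),\qquad g(x)=Rv+q(x).$$

Here $R$ is orthogonal, $q_0$ and $q$ are $C^\infty$, and the *size* $\|q_0\|_3+\|q\|_3$ is at most $1/16$. The optimality mapping $T:=(\nabla_x\ell,g)$ is a perturbation of the linear mapping $K$ given by

$$K(s,v,\lambda)=(s,\ v+R^T\lambda,\ Rv),\qquad K^{-1}(\xi_1,\xi_2,\xi_3)=(\xi_1,\ R^T\xi_3,\ R\xi_2-\xi_3).$$

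**Lemma 3.1.** *For a test problem, the singular values of $\nabla g$ lie in $[15/16,17/16]$, and $\nabla^2_{xx}\ell\succeq\frac78I$ whenever $\|\lambda\|\le1$. There is a unique global minimizer $\bar x$, with a unique multiplier $\bar\lambda$, and $\|(\bar x,\bar\lambda)\|\le1/8$. If $\|\lambda\|\le1$ and $\pi:=-K^{-1}T(x,\lambda)$, then*

$$\|(\bar x,\bar\lambda)-(x,\lambda)-\pi\|\le\tfrac13\|\pi\|.\tag{7}$$

**Proof.** The first two assertions follow from the size bound. On the set $\{\|\lambda\|\le1\}$, the mapping $T-K=(\nabla q_0+\nabla q^T\lambda,\,q)$ is bounded by $1/16$ and is $1/8$-Lipschitz. Since $\|K^{-1}\|\le2$, the mapping $I-K^{-1}T$ is a $1/4$-contraction of this set into the ball of radius $1/8$. Its fixed point $(\bar x,\bar\lambda)$ is the only zero of $T$ in the set, and (7) is the usual contraction estimate.

A global minimizer $x$ exists by coercivity. Comparison with $\bar x$ gives $\|x\|^2\le1/64+1/4$. Its multiplier then has norm at most $\frac{16}{15}(\|x\|+\frac1{16})<1$, so $x=\bar x$. $\square$

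Let $\mathscr P_m(\epsilon)$ be the class of test problems with $\|(\bar x,\bar\lambda)\|\le\epsilon$. All runs start at $x_0=0$.

**Theorem 3.1 (Fibonacci Barrier).** *There is an absolute constant $c>0$ with the following property. Let $N\ge1$, $r\ge0$, $m\ge(r+3)N+4$, and $0<\epsilon\le1/50$. For every residual rule with $r$ probes, there is a problem in $\mathscr P_m(\epsilon)$ on which either the rule breaks down within $N$ steps or*

$$\min_{0\le k\le N}\|x_k-\bar x\|\ge(c\epsilon)^{F_{N+2}}.$$

### 3.2. Changes that a rule cannot detect

The *named vectors* of a run are its probes and its vectors $\lambda_j$ and $w_j$.

**Lemma 3.2.** *Consider a run of a residual rule.*

(a) *Fix a moment during time $k$. Let $Q$ be an orthogonal matrix fixing $g(x_0),\dots,g(x_k)$ and every vector named before that moment. Replacing $g$ by $Qg$ does not change the information received up to that moment.*

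(b) *Let $b$ be orthogonal to $w_0,\dots,w_k$, and let the smooth scalar function $\psi$ and its gradient vanish at $x_0,\dots,x_k$. Replacing $g$ by $g+\psi b$ changes neither $x_0,\dots,x_{k+1}$ nor the rule's choices through time $k$.*

(c) *The conclusion of* (b) *also holds if $f_0$ is changed only outside a neighborhood of $\{x_0,\dots,x_k\}$.*

**Proof.** Each part follows by induction along the run, because the rule is deterministic.

In (a), the residuals are fixed, and $\langle\xi,Qg\rangle=\langle\xi,g\rangle$ for every previously named $\xi$. Thus the probe answers are unchanged. At each earlier step, $(d,y)$ solves the old system (3) exactly when $(d,Qy)$ solves the new one.

In (b) and (c), the information and the systems (3) at times $0,\dots,k$ are identical for the two problems. In (b), the Hessian of $\psi$ enters (3) only with the coefficient $\langle w_j,b\rangle=0$. $\square$

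### 3.3. Proof of Theorem 3.1

We may assume that the rule completes $N$ steps on every problem in $\mathscr P_m(\epsilon)$. We modify the problem as the run proceeds, keeping a component of the primal error and a component of the multiplier out of the rule's reach.

*Constants.* Fix $\chi\in C^\infty(\mathbb R)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. There is $M\ge1$, independent of the dimension, such that

$$\psi_p(x):=\langle p,x\rangle\chi(\|x\|^2)$$

satisfies $\|\psi_p\|_3\le M$ whenever $\|p\|\le\sqrt2$. Set $\kappa=2^{-23}/M$, $c=\kappa^3/28$, and

$$E_k:=\kappa^{-k-3}(c\epsilon)^{F_{k+2}},\qquad P_k:=\kappa^{-2k-6}(c\epsilon)^{F_{k+3}}.$$

Since $F_{k+2}\ge k+1$, both numbers are at most $\epsilon$. Direct substitution gives

$$\kappa^{k+1}P_k\ge E_{k+1},\qquad\kappa^{k+1}E_kP_k=P_{k+1}.\tag{8}$$

We also have $2F_{k+2}\le F_{k+4}$ and $4F_{k+2}\le3F_{k+2}+2F_{k+1}=F_{k+5}$. Therefore

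$$\kappa^{k+1}E_k^2\ge E_{k+2},\qquad(\kappa^{k+1}E_k^2)^2\ge P_{k+2}.\tag{9}$$

*The invariant.* Call a test problem *hard at time $k$* if there are a smooth scalar function $z$ and a unit vector $a\in\mathbb R^m$ such that:

- **(H1)** The size is at most $(1-2^{-k-1})/16$, and $\|(\bar x,\bar\lambda)\|\le(1-2^{-k-1})\epsilon$.
- **(H2)** $\|z\|_3\le1$ and $z(x_0)=\dots=z(x_k)=0$.
- **(H3)** The vector $a$ is orthogonal to $g(x_0),\dots,g(x_k)$ and to all vectors named before time $k$.
- **(H4)** The numbers $Z:=z(\bar x)$ and $L:=\langle a,\bar\lambda\rangle$ satisfy $Z\ge E_k$, $L\ge E_k$, and $ZL\ge P_k$.

Because $z$ is $1$-Lipschitz, hardness implies

$$\|x_j-\bar x\|\ge E_k\quad\text{for all } j\le k.\tag{10}$$

In particular, a problem that is hard at time $N$ proves the theorem.

*Time zero.* Choose unit vectors $e,a\in\mathbb R^m$ and put $\beta=\epsilon/4$. Take $R=I$, $q=0$, and

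$$q_0=-\beta\big(\sin\langle e,s\rangle+\sin\langle a,v\rangle\big).$$

The size is at most $4\epsilon/3\le1/32$. At $(x,\lambda)=0$ we have $\pi=\beta(e,0,a)$. By (7), $\|(\bar x,\bar\lambda)\|\le2\beta$, and both $\langle e,\bar s\rangle$ and $\langle a,\bar\lambda\rangle$ lie in $[\beta/2,3\beta/2]$. With $z=\frac13\sin\langle e,s\rangle$ we obtain $Z,L\ge\beta/7=E_0$. Since $P_0=E_0^2$ and $g(x_0)=0$, this problem is hard at time $0$.

*The inductive step.* Suppose the problem is hard at time $k<N$. Write $E=E_k$, $P=P_k$, and $\theta=2^{-k-9}$. The changes below will increase the size by at most $5\theta\le2^{-k-6}$ in total. They will move $(\bar x,\bar\lambda)$ by at most $4\theta\epsilon\le2^{-k-2}\epsilon$. Thus (H1) will persist, and every intermediate problem will belong to $\mathscr P_m(\epsilon)$.

Whenever the rule names a vector during time $k$, choose an orthogonal $Q$ that fixes the residuals and previously named vectors and makes $Qa$ orthogonal to the new vector. This is possible because $a$ is orthogonal to the vectors to be fixed, and their orthogonal complement has dimension at least two. Replace $(g,a)$ by $(Qg,Qa)$ before proceeding.

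By Lemma 3.2(a), the run so far is unchanged. The multiplier becomes $Q\bar\lambda$, so (H1)–(H4) are preserved. We may therefore assume that $a$ is orthogonal to all vectors named through time $k$. Now compute $x_{k+1}$.

**Case 1: $\|x_{k+1}-\bar x\|>\varrho:=E/40$.** By (10), all of $x_0,\dots,x_{k+1}$ lie outside the closed ball of radius $\varrho$ about $\bar x$. If $k+1=N$, the theorem follows, because $E_{N-1}/40\ge(c\epsilon)^{F_{N+2}}$.

Otherwise compute $x_{k+2}$. Choose a unit vector $e$ orthogonal to the $s$-components of $x_0,\dots,x_{k+2}$ and $\bar x$. Choose a unit vector $a'$ orthogonal to $\bar\lambda$, to $g(x_0),\dots,g(x_{k+2})$, and to all vectors named through time $k+1$. Each choice involves fewer than $m$ conditions. With $p=(e,R^Ta')$, replace $f_0$ by

$$f_0(x)-\frac{\theta\varrho^3}{M}\,\psi_p\Big(\frac{x-\bar x}{\varrho}\Big).$$

The size increases by at most $\theta$. By Lemma 3.2(c), the iterates through $x_{k+2}$ and the choices through time $k+1$ are unchanged.

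Apply (7) to the new problem at the old solution. Here $\pi=\beta(e,0,a')$ with $\beta=\theta\varrho^2/M$, so the solution moves by at most $2\beta\le2\theta\epsilon$. As at time zero, the function $z'=\frac13\sin\langle e,s\rangle$ and the new solution $(\bar x',\bar\lambda')$ satisfy

$$\min\{z'(\bar x'),\ \langle a',\bar\lambda'\rangle\}\ge\beta/7\ge\kappa^{k+1}E^2.$$

By (9), the new problem is hard at time $k+2$.

**Case 2: $\|x_{k+1}-\bar x\|\le E/40$.** Put

$$\zeta:=z(x_{k+1}),\qquad\gamma:=\langle a,g(x_{k+1})\rangle,\qquad\nu:=\theta ZE,\qquad\Gamma:=\sqrt{\gamma^2+\nu^2}.$$

The Lipschitz bounds for $z$ and $g$, together with $E\le Z\le1$, give

$$|\zeta-Z|\le Z/40,\qquad0<\Gamma\le\big(\tfrac{17}{640}+\theta\big)E\le E/30.\tag{11}$$

Choose a unit vector $b$ orthogonal to $a$, $\bar\lambda$, $g(x_0),\dots,g(x_{k+1})$, and all vectors named through time $k$. These are at most $(r+3)N+3<m$ conditions. Replace $g$ by

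$$g':=g+\nu\,(z/\zeta)^2\,b.$$

The size increases by at most $\nu/\zeta^2\le2\theta$. By Lemma 3.2(b), the iterates through $x_{k+1}$ and the choices through time $k$ are unchanged. The last residual becomes $g(x_{k+1})+\nu b$.

At the old solution, the new optimality mapping equals $(0,0,\nu(Z/\zeta)^2b)$. By (7) and (11), the solution moves by at most

$$\tfrac43\sqrt2\,(40/39)^2\,\nu\le2\nu\le2\theta E.$$

Hence the new solution $(\bar x',\bar\lambda')$ satisfies

$$z(\bar x')\ge0.99Z,\qquad\langle a,\bar\lambda'\rangle\ge0.99L.\tag{12}$$

Define the unit vectors

$$a':=(\nu a-\gamma b)/\Gamma,\qquad b':=(\gamma a+\nu b)/\Gamma.$$

Both are orthogonal to the residuals and named vectors through time $k$. In addition,

$$\langle a',g'(x_{k+1})\rangle=0,\qquad\langle b',g'(x_{k+1})\rangle=\Gamma.$$

Thus $a'$ satisfies (H3) at time $k+1$. Since $L/\Gamma\ge30$, we have

$$L':=\langle a',\bar\lambda'\rangle\ge\frac{\nu L}{\Gamma}-2\nu\ge\frac{\theta EP}{2\Gamma}\ge15\theta P.\tag{13}$$

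It remains to construct the next function $z$.

*Case 2a: $\Gamma\ge\theta P$.* Set

$$z':=\frac15\Big(\frac{\sin\Gamma}{\zeta}\,z-\sin\langle b',g'\rangle\Big).$$

This function vanishes at $x_0,\dots,x_{k+1}$. The first three derivatives of $g'$ are bounded by $17/16$, $1/8$, and $3/8$, so the chain rule gives $\|\sin\langle b',g'\rangle\|_3\le4$. As $\Gamma\le\zeta$, it follows that $\|z'\|_3\le1$.

Since $g'(\bar x')=0$, (11) and (12) give $z'(\bar x')\ge\Gamma/6$. Together with (13), this yields

$$\min\{z'(\bar x'),L'\}\ge\theta P/6,\qquad z'(\bar x')L'\ge\theta EP/12.$$

Because $\theta/12\ge\kappa^{k+1}$, (8) shows that the new problem is hard at time $k+1$.

*Case 2b: $\Gamma<\theta P$.* Now (13) also gives $L'\ge E/2$. Choose a unit vector $e$ orthogonal to the $s$-components of $x_0,\dots,x_{k+1}$ and $\bar x'$. Replace $g'$ by

$$g'':=g'+\frac{\theta P}{z(\bar x')\langle a,\bar\lambda'\rangle}\;z\,\sin\langle e,s\rangle\;a.$$

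By (12), the size increases by at most a further $3\theta$. Both $z$ and $\sin\langle e,s\rangle$ vanish at $x_0,\dots,x_k$, so Lemma 3.2(b) applies. The sine also vanishes at $x_{k+1}$, so $a'$ still satisfies (H3) at time $k+1$.

At $(\bar x',\bar\lambda')$, the new optimality mapping equals $(\theta Pe,0,0)$. By (7), the solution moves by at most $\frac43\theta P$, to a point $(\bar x'',\bar\lambda'')$ with

$$-\langle e,\bar s''\rangle\in\big[\tfrac23\theta P,\ \tfrac43\theta P\big],\qquad\|\bar\lambda''-\bar\lambda'\|\le\theta P/3.$$

The function $z'':=-\frac13\sin\langle e,s\rangle$ satisfies (H2) at time $k+1$, and $z''(\bar x'')\ge\theta P/5$. By (13),

$$\langle a',\bar\lambda''\rangle\ge\tfrac{44}{45}L'\ge\max\{14\theta P,\ \tfrac{22}{45}E\}.$$

Thus both quantities in (H4) are at least $\theta P/6$, and their product is at least $\theta EP/12$. By (8), the problem is hard at time $k+1$.

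In every case we either obtain the conclusion directly or reach a problem that is hard at a later time not exceeding $N$. The theorem follows from (10). $\square$

**Remark.** Case 2 explains the Fibonacci numbers. A large new residual $\Gamma$ reveals the multiplier accurately, but leaves a primal error proportional to $\Gamma$. A small residual is contaminated by constraint curvature, and leaves a multiplier error proportional to $1/\Gamma$. The lower bound on the product of the two errors does not depend on $\Gamma$.

## 4. The optimal rate

Let $e_N(\epsilon)$ be the infimum, over residual rules with $r$ probes, of the worst error $\|x_N-\bar x\|$ on $\mathscr P_m(\epsilon)$. A breakdown counts as infinite error, and the rule may depend on $N$ and $\epsilon$.

**Corollary 4.1 (Optimal Rate for Residual Rules).** *There are absolute constants $c,C,\epsilon_0>0$ such that, whenever $N\ge1$, $m\ge(r+3)N+4$, and $0<\epsilon\le\epsilon_0$,*

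$$(c\epsilon)^{F_{N+2}}\le e_N(\epsilon)\le(C\epsilon)^{F_{N+2}}.$$

*The upper bound is achieved with the classical update (2) and no probes.*

**Proof.** The lower bound is Theorem 3.1. By Lemma 3.1, every test problem satisfies the assumptions of §2 with $\alpha=7/8$, $\delta=1/2$, and $\|\bar J^\dagger\|\le16/15$. The remaining bounds in Lemma 2.1 are also absolute. Theorem 2.1, started from $x_0=0$ and $\lambda_0=0$, gives the upper bound. $\square$

**Remark.** For fixed small $\epsilon$, the optimal worst-case number of steps to reach accuracy $\tau$ is therefore $\log_\varphi\log(1/\tau)+O(1)$. Problems with $O((r+1)\log\log(1/\tau))$ constraints suffice to force this count.

Theorem 3.1 does not determine the asymptotic order of general residual rules in a fixed dimension, where a rule might learn the constraint derivatives over many steps. Proposition 2.1 treats fixed dimension only for the step (4) with damped or skipped classical updates.
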